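# A Square-Root Law for Cross-Space Active Learning with a Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

In cross-space active learning, a simple graph convolution generates $T$ instance spaces, and a learner must compete with the best of them while requesting few labels. The budget algorithm of Tao, Wu, and Deng (2022) pays a factor $T$ for not knowing the best space. We determine, up to polylogarithmic factors, how far this factor can be reduced when the competing hypothesis has relative margin $\gamma$. For every graph and every VC class closed under translation and scaling, it can be replaced by $\min\{T,\sqrt{1+B}/\gamma\}$, where $e^{B}$ is the factor by which convolution has shrunk the features in the competitor's space. For $\gamma$ below an absolute constant, a matching lower bound holds for halfspaces in logarithmic dimension, without label noise. On regular graphs of polynomial size with features in $\{-1,0,1\}$ and margin $1/3$, the optimal factor is $\tilde\Theta(\sqrt T)$. With ReLU layers, it returns to $\Omega(T)$ even at constant margin.

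## 1. Introduction

A graph convolutional network (GCN) gives each vertex of a graph one representation per layer. Deciding which layer to classify from takes labels, which are often the scarce resource. Tao, Wu, and Deng (2022) formalized this task as *cross-space active learning* (CSAL) on a *simple graph convolution* (SGC). The $t$-th instance space consists of the rows of $\mathbf X^{(t)}:=\mathbf S^{t-1}\mathbf X$, where $\mathbf X$ holds the raw features and $\mathbf S$ is the normalized adjacency matrix. If $\nu^*$ is the least error of any hypothesis in any of the first $T$ spaces, the learner must find a space and a hypothesis with error at most $\nu^*+\epsilon$.

Their *budget algorithm*, which stops after a prescribed number of label requests, succeeds with probability $1-\delta$ once the budget reaches

$$\lambda\cdot T\cdot\theta\cdot(1+\nu^*/\epsilon)^2\cdot\mathrm{polylog}(T/(\delta\epsilon)).\tag{1}$$

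Here $\lambda$ is the VC dimension and $\theta$ is the disagreement coefficient of the best space. Without the factor $T$, this is the classical bound for a single space. We call the extra multiplier the *price of depth*.

The algorithm behind (1) treats the spaces as unrelated, although they all come from powers of one symmetric matrix. The hardness results of Tao et al. concern *verifiable algorithms*, which must certify their accuracy, and leave open whether a budget algorithm can exploit this relation. This paper answers the question in terms of two quantities.

- *The margin $\gamma$*: the distance from the vertices to the decision boundary of the competing hypothesis, divided by the largest feature norm in its space. Vertices that violate the margin count as errors of the competitor.
- *The attenuation $B$*: the logarithm of $\|\mathbf X\|_F/\|\mathbf X^{(t)}\|_F$, where $t$ is the competitor's space.

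Our main result is that the price of depth equals

$$\min\{T,\ \sqrt{1+B}/\gamma\}\tag{2}$$

up to polylogarithmic factors. The upper bound (Theorem 5.3) holds on every graph and for every VC class closed under translation and scaling. It needs no knowledge of $\gamma$ or $B$. The lower bound (Theorem 6.2) holds for $\gamma$ below an absolute constant, using halfspaces in dimension $O(\log T)$ and noise-free labels. It also shows that the price *multiplies* $\theta$, provided $\gamma\le 1/\mathrm{polylog}\,\theta$ and the dimension is raised by $O(\log\theta)$. Our tightness claims concern $T$, $B$, $\gamma$, and $\theta$. We do not optimize the dependence on $\lambda$ or $\nu^*/\epsilon$, and we do not consider running time.

The attenuation grows at most linearly with depth. Hence, (2) is $O(\sqrt{T\log n}/\gamma)$ on $n$ vertices, unless the first convolution already shrinks the features by more than a $\mathrm{poly}(n)$ factor. The square root is unavoidable even for thresholds on a line, on a regular graph, with raw features in $\{-1,0,1\}$ and margin $1/3$ (Theorem 6.4). It is also specific to linear convolution: a ReLU network with four features forces $\Omega(T)$ labels at margin $1/5$ (Theorem 7.1).

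The upper bound rests on a fact about SGC that involves no labels (Theorem 5.1). After rescaling, the first $T$ feature matrices fall into $\tilde O(\sqrt{1+B}/\gamma)$ groups, within each of which almost every vertex moves by at most $\gamma$. Here $B$ is the attenuation of the last space, and $\tilde O(\cdot)$ hides polylogarithmic factors. No spectral gap is needed, and the bound does not depend on the feature dimension.

## 2. Cross-Space Active Learning with a Margin

We write $[x]:=\{1,\dots,x\}$, use $\mathbf M_i$ for row $i$ of a matrix $\mathbf M$, and denote the Euclidean and Frobenius norms by $\|\cdot\|$ and $\|\cdot\|_F$.

**Problem.** We follow the model of Tao et al. (2022). The graph $G$ is undirected, has vertex set $V:=[n]$, carries a self-loop at each vertex, and has no parallel edges. With $\mathbf A$ its adjacency matrix and $\mathbf D$ the diagonal matrix of row sums, set $\mathbf S:=\mathbf D^{-1/2}\mathbf A\mathbf D^{-1/2}$. This matrix is symmetric with eigenvalues in $[-1,1]$. Given a non-zero $n\times d$ matrix $\mathbf X$ and $T\ge2$, *space* $t\in[T]$ places vertex $i$ at row $i$ of $\mathbf X^{(t)}:=\mathbf S^{t-1}\mathbf X$.

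Each vertex has a hidden label $\mathbf Y_i\in\{-1,1\}$. The *mass* of $U\subseteq V$ is $\mu(U):=|U|/n$. Let $\mathbb H$ be a class of functions $\mathbb R^d\to\{-1,1\}$ with VC dimension $\lambda\ge1$, and define

$$\mathrm{er}(t,h):=\mu\{i: h(\mathbf X^{(t)}_i)\ne\mathbf Y_i\},\qquad \nu^*:=\min_{t\in[T],\,h\in\mathbb H}\mathrm{er}(t,h).$$

A budget algorithm sees $G,\mathbf X,T,\mathbb H$, a confidence parameter $\delta$, and a budget $L$. It requests at most $L$ labels and outputs a pair in $[T]\times\mathbb H$.

**Margins.** Set $R_t:=\max_i\|\mathbf X_i^{(t)}\|$. A hypothesis is *$r$-stable* at a point if it is constant on the closed ball of radius $r$ around that point. For $\gamma\in[0,1]$, the *margin error* is

$$\mathrm{er}_\gamma(t,h):=\mu\{i:\ h(\mathbf X_i^{(t)})\ne\mathbf Y_i\ \text{ or $h$ is not $\gamma R_t$-stable at }\mathbf X_i^{(t)}\}.$$

Thus $\mathrm{er}_0=\mathrm{er}$. For a *halfspace*, which outputs $1$ exactly when $\langle w,x\rangle\ge b$, this is the usual notion of margin relative to the radius of the data.

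We call $\mathbb H$ *invariant* if $x\mapsto h(\alpha x+v)$ lies in $\mathbb H$ for all $h\in\mathbb H$, $\alpha>0$, and $v\in\mathbb R^d$. Halfspaces, balls, boxes, and polynomial threshold functions are examples.

**Attenuation.** Define

$$B_t:=\ln\frac{\|\mathbf X\|_F}{\|\mathbf X^{(t)}\|_F}\in[0,\infty],\qquad \Pi(t,\gamma):=\min\Big\{T,\frac{\sqrt{1+B_t}}{\gamma}\Big\},$$

with $\Pi(t,0):=T$. Note that $B_t$ is non-decreasing in $t$.

**Proposition 2.1.** *Suppose $\mathbf{SX}\neq\mathbf 0$. Then $B_t\le(t-1)B_2$. If, in addition, $G$ is regular and the entries of $\mathbf X$ are integers in $[-M,M]$, then $B_2\le\ln(nM\sqrt{nd})$.*

*Proof.* For $x\ge1$, symmetry and the Cauchy–Schwarz inequality give $\|\mathbf S^x\mathbf X\|_F^2\le\|\mathbf S^{x-1}\mathbf X\|_F\|\mathbf S^{x+1}\mathbf X\|_F$. Hence, the increments $B_{t+1}-B_t$ are non-increasing. In the regular case, $\|\mathbf X\|_F\le M\sqrt{nd}$, and a non-zero entry of $\mathbf{SX}$ has magnitude at least $1/n$. □

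## 3. Review of Active Learning

**Disagreement Coefficients.** Fix a space $t$ and a class $\mathcal H\subseteq\mathbb H$. The *distance* between two hypotheses is the mass of the vertices they label differently in space $t$. Let $\mathrm{DIS}_{\mathcal H,t}(h,r)$ be the set of vertices on which two members of $\mathcal H$, both within distance $r$ of $h$, disagree. The *disagreement coefficient* (Hanneke, 2007) is

$$\theta^h_{\mathcal H,t}(r):=\max\Big\{1,\ \sup_{r'>r}\frac{\mu(\mathrm{DIS}_{\mathcal H,t}(h,r'))}{r'}\Big\}.$$

We abbreviate $\theta^h_{\mathbb H,t}$ to $\theta^h_t$. In (1), $\theta=\theta^{h^*}_{t^*}(\nu^*+\epsilon)$ for an optimal pair $(t^*,h^*)$.

**Learning in One Space.** We use one result from active learning, applied to the uniform distribution over the labeled vertices.

**Lemma 3.1** (Hanneke, 2014, Chapter 5.2; stated as Lemma 3.3 in Tao et al., 2022)**.** *There is an algorithm $\mathrm{ActLearn}(L,\delta,t,\mathcal H)$ that requests at most $L$ labels and has the following guarantee. Let $f$ minimize $\mathrm{er}(t,\cdot)$ over $\mathcal H$, let $\nu:=\mathrm{er}(t,f)$, and let $\epsilon\in(0,0.5)$. If*

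$$L\ge\lambda\cdot\theta^f_{\mathcal H,t}(\nu+\epsilon)\cdot(1+\nu/\epsilon)^2\cdot\mathrm{polylog}(1/(\delta\epsilon)),$$

*then, with probability at least $1-\delta$, its output $g\in\mathcal H$ satisfies $\mathrm{er}(t,g)\le\nu+\epsilon$.*

## 4. Related Work

**Active Learning.** The closest work is that of Tao et al. (2022). Besides (1), they give a bound in terms of the disagreement coefficient of the union of all spaces, which can be far larger than that of the best space. The distinction between finding and verifying a hypothesis is due to Balcan et al. (2010). We borrow their technique of sharing a budget among countably many learners and comparing the outputs where they disagree. Hanneke (2011) studies model selection among nested classes. Hanneke (2025) removes the disagreement coefficient from the noise-dependent leading term of the single-space bound. That improvement is separate from ours, whose subject is already present without noise.

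Our lower bounds end with the needle-in-a-haystack argument of Dasgupta (2005). The work lies in making SGC expose many needles, one depth after another, while keeping the margin large and the disagreement coefficient small.

**Depth in GCNs.** SGC was introduced by Wu et al. (2019). Over-smoothing results show that features converge at a rate set by the spectrum (Li et al., 2018; Oono & Suzuki, 2020). Rescaling is a common remedy (Zhao & Akoglu, 2020), and Scholkemper et al. (2024) identify the limit of normalized linear networks. The useful depth has also been analyzed in random graph models (Wu et al., 2023; Baranwal, 2026). Theorem 5.1 instead bounds how many different rescaled representations can occur on an arbitrary graph, however slow the convergence.

**Powers of a Matrix.** A different square root appears in the approximation of $x^T$ on $[-1,1]$ by polynomials of degree $\tilde O(\sqrt T)$ (see Sachdeva & Vishnoi, 2014). That fact bounds the approximate dimension of a span, with error relative to the *raw* features. We need a covering number, with error relative to features that may have shrunk exponentially. Our proofs use John's theorem (John, 1948), the integral-geometric link between curve length and real roots (see Edelman & Kostlan, 1995), and the realization of signed graphs by double covers (see Bilu & Linial, 2006).

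## 5. Algorithms

We will repeatedly use the following inequality, valid for non-zero vectors in any normed space:

$$\Big\|\frac{u}{\|u\|}-\frac{v}{\|v\|}\Big\|\le\frac{2\|u-v\|}{\|u\|}.\tag{3}$$

### 5.1. Grouping the Instance Spaces

**Theorem 5.1.** *Let $\tau\ge1$ be an integer with $B:=B_\tau<\infty$, let $\gamma,\eta\in(0,1]$, and set $q:=\ln(8\tau/(\gamma\eta))$. There exist a set $Q\subseteq V$ with $\mu(V\setminus Q)\le\eta$, scales $r_t\in(0,R_t]$, and a partition of $[\tau]$ into $O(q^2\sqrt{q+B}/\gamma)$ groups such that*

$$\big\|\mathbf X^{(s)}_i/r_s-\mathbf X^{(t)}_i/r_t\big\|\le\gamma$$

*whenever $i\in Q$ and $s,t$ belong to the same group.*

The idea is that the logarithm of $\|\mathbf X^{(t)}\|_F$ is convex in $t$ and drops by at most $B$. It is therefore nearly linear on each of $\tilde O(\sqrt{1+B})$ windows. On such a window, the rescaled features are close to a polynomial of low degree, and a polynomial curve cannot turn much. We establish the last point first.

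**Lemma 5.2.** *Let $P$ be a polynomial of degree at most $\kappa$ with coefficients in a real normed space, and suppose $P$ is non-zero at $x_1<\dots<x_m$. Then the points $u_j:=P(x_j)/\|P(x_j)\|$ satisfy $\sum_{j<m}\|u_{j+1}-u_j\|\le2\pi\kappa\sqrt{\kappa+1}$.*

*Proof.* The coefficients span a space of dimension at most $\kappa+1$. By John's theorem, it carries a Euclidean norm $|\cdot|$ with $|v|\le\|v\|\le\sqrt{\kappa+1}\,|v|$. Let $\alpha_j$ be the Euclidean angle between $P(x_j)$ and $P(x_{j+1})$. For a standard Gaussian vector $g$, the polynomial $\langle g,P(x)\rangle$ has opposite signs at $x_j$ and $x_{j+1}$ with probability $\alpha_j/\pi$. It changes sign at most $\kappa$ times, so $\sum_j\alpha_j\le\pi\kappa$. Applying (3) to the Euclidean unit vectors in these two directions gives $\|u_{j+1}-u_j\|\le2\sqrt{\kappa+1}\,\alpha_j$. □

*Proof of Theorem 5.1.* Assume $\tau\ge2$, the other case being trivial. Let $\mathbf X_{[\sigma]}$ be the projection of $\mathbf X$ onto the eigenspace of $\mathbf S$ with eigenvalue $\sigma$. For a parity $\omega\in\{0,1\}$, define the entire function

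$$\mathbf F_\omega(z):=\sum_{\sigma\ne0}\mathrm{sgn}(\sigma)^\omega\,|\sigma|^z\,\mathbf X_{[\sigma]}.$$

For an integer $x\ge1$ of parity $\omega$, we have $\mathbf F_\omega(x)=\mathbf X^{(x+1)}$. By orthogonality, $\|\mathbf F_\omega(z)\|_F=\exp(\psi(\mathrm{Re}\,z))$, where

$$\psi(x):=\tfrac12\ln\sum_{\sigma\neq0}|\sigma|^{2x}\|\mathbf X_{[\sigma]}\|_F^2.$$

The function $\psi$ is convex and non-increasing, and $\psi(0)\le\ln\|\mathbf X\|_F$. Therefore,

$$x\,|\psi'(x)|\le\psi(0)-\psi(x)\le B\qquad\text{for }0<x\le\tau-1.\tag{4}$$

**Windows.** Consider a dyadic interval $[a\ell,(a+1)\ell)$ with center $c$, where $\ell$ is a power of two and $a\ge0$ is an integer. Call it *flat* if $a\ge1$ and

$$\ell\cdot(\psi'(c+\ell)-\psi'(c-\ell))\le q.\tag{5}$$

Starting from $[0,2^{\lceil\log_2\tau\rceil})$, bisect each interval until it is flat or has length one. Discard the intervals that miss $[0,\tau-1]$, and call the remaining final intervals *windows*.

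Set $a_0:=1+\lfloor\sqrt{B/q}\rfloor$. Fix $\ell$ and consider the intervals of length $\ell$ that meet $[0,\tau-1]$ and have $a\ge a_0$. Their enlargements $(c-\ell,c+\ell)$ cover each point at most twice. If any such interval exists, then $\psi'\le0$ and (4) show that the left sides of (5) sum to at most

$$2\ell\,|\psi'((a_0-\tfrac12)\ell)|\le4B/a_0.$$

At most $4B/(a_0q)\le4a_0$ of these intervals are thus not flat. Including those with $a<a_0$, at most $5a_0$ intervals of each length are bisected. The number of windows is $O(a_0\log\tau)$.

**Polynomial Approximation.** A window of length one forms its own group. Fix a longer window, which is flat, and a parity $\omega$. Define

$$\mathbf U(z):=\exp\big(-\psi(c)-\psi'(c)(z-c)\big)\,\mathbf F_\omega(z).$$

By convexity and (5), $1\le\|\mathbf U(z)\|_F\le e^q$ on the disk $|z-c|\le\ell$. Let $\mathbf P$ be the Taylor polynomial of $\mathbf U$ at $c$ of degree $\kappa:=\lceil3q\rceil$. Its coefficients are real. Cauchy's estimates give, for every $x$ in the window,

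$$\|\mathbf U(x)-\mathbf P(x)\|_F\le e^q2^{-\kappa}\le e^{-q}\le\frac{\gamma\eta}{8\tau}\|\mathbf U(x)\|_F.\tag{6}$$

For each integer $x\le\tau-1$ of parity $\omega$ in the window, remove every vertex $i$ with

$$\|\mathbf U(x)_i-\mathbf P(x)_i\|>\frac\gamma8\cdot\frac{\|\mathbf U(x)\|_F}{\sqrt n}.$$

By (6), each $x$ removes at most $\eta n/\tau$ vertices. Let $Q$ be what remains after all windows and both parities are processed. Then $\mu(V\setminus Q)\le\eta$.

**Groups.** Equip the real $n\times d$ matrices with the norm

$$\|\mathbf M\|_*:=\max\Big\{\|\mathbf M\|_F/\sqrt n,\ \max_{i\in Q}\|\mathbf M_i\|\Big\},$$

and set $r_t:=\|\mathbf X^{(t)}\|_*\in(0,R_t]$. For each integer $x$ considered above, $\|\mathbf U(x)-\mathbf P(x)\|_*\le(\gamma/8)\|\mathbf U(x)\|_*$. Since $\mathbf U(x)$ is a positive multiple of $\mathbf X^{(x+1)}$, inequality (3) yields

$$\Big\|\frac{\mathbf X^{(x+1)}}{r_{x+1}}-\frac{\mathbf P(x)}{\|\mathbf P(x)\|_*}\Big\|_*\le\frac\gamma4.$$

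By Lemma 5.2, the points $\mathbf P(x)/\|\mathbf P(x)\|_*$ of one window and parity can be cut into $O(\kappa^{3/2}/\gamma)$ runs of diameter at most $\gamma/2$. The spaces $x+1$ of a run form a group, which has diameter at most $\gamma$. The number of groups is $O(a_0\log\tau\cdot q^{3/2}/\gamma)=O(q^2\sqrt{q+B}/\gamma)$. □

### 5.2. A Budget Algorithm

Theorem 5.1 suggests learning in only one space per group. The difficulty is that a small movement of the points can greatly increase the disagreement coefficient, whereas we want a bound in terms of the competitor's own space. We resolve this by keeping only the hypotheses that are stable at most vertices.

The algorithm uses lists $\mathcal L_1,\mathcal L_2,\dots$ of pairs $(s,\mathcal H)$, built without labels. The first is $\mathcal L_1:=\{(s,\mathbb H):s\in[T]\}$. The others correspond to the quadruples $(a,b,c,e)$ of non-negative integers, ordered by their largest entry. The list of a quadruple is built as follows.

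- Let $\tau$ be the largest element of $[T]$ with $B_\tau\le2^e$. Apply Theorem 5.1 with accuracy $\gamma':=2^{-a}$ and $\eta:=2^{-b}$.
- Pick one space $s$ from each group. Let $\mathcal H$ consist of the $g\in\mathbb H$ that are $2\gamma'r_s$-stable at $\mathbf X_i^{(s)}$ for all $i\in Q$ outside a set of mass at most $\bar\nu:=2^{-c}$. Add $(s,\mathcal H)$ to the list if $\mathcal H\ne\emptyset$.

**Algorithm** Margin-CSAL$(L,\delta)$

1. Let the *champion* be an arbitrary pair in $[T]\times\mathbb H$.
2. For $k=1,\dots,\lfloor\sqrt L\rfloor$ and each $(s,\mathcal H)\in\mathcal L_k$, provided $L_k:=\lfloor L/(4k^2|\mathcal L_k|)\rfloor\ge1$:
   - (a) Set $g:=\mathrm{ActLearn}(L_k,\delta/2,s,\mathcal H)$. Let $W$ be the set of vertices on which $(s,g)$ and the champion disagree. If $W=\emptyset$, skip (b) and (c).
   - (b) Request the labels of $L_k$ independent uniform samples from $W$. Score $+1$ for each sample that $(s,g)$ classifies correctly, and $-1$ for each other sample.
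   - (c) Make $(s,g)$ the champion if the average score exceeds $\beta_k:=\sqrt{2\ln(8k^2T/\delta)/L_k}$.
3. Return the champion.

The cost is at most $\sum_kL/(2k^2)<L$.

**Theorem 5.3.** *Let $\mathbb H$ be invariant. Fix any $(t,h)\in[T]\times\mathbb H$, $\gamma\in[0,1]$, $\nu\ge\mathrm{er}_\gamma(t,h)$, $\epsilon\in(0,0.5)$, and $\delta\in(0,1)$. If*

$$L\ge\lambda\cdot\Pi(t,\gamma)\cdot\theta^h_t(\nu+\epsilon)\cdot(1+\nu/\epsilon)^2\cdot\mathrm{polylog}(T/(\delta\epsilon)),\tag{7}$$

*then, with probability at least $1-\delta$,* Margin-CSAL *returns a pair with error at most $\nu+\epsilon$.*

We note three consequences before the proof.

- Suppose an optimal pair $(t^*,h^*)$ has $\mathrm{er}_\gamma(t^*,h^*)\le\nu^*+\epsilon/2$. Applying the theorem with $\nu:=\nu^*+\epsilon/2$ and accuracy $\epsilon/2$ gives (1) with the factor $T$ replaced by $\Pi(t^*,\gamma)$. The case $\gamma=0$ recovers (1).
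- Suppose $G$ is regular and the features are integers in $[-M,M]$. By Proposition 2.1, $\Pi(t,\gamma)=O(\sqrt{t\log(2ndM)}/\gamma)$. The only exception is $\mathbf{SX}=\mathbf 0$, where there are just two distinct spaces.
- If $R_t\ge R_1/\mathrm{poly}(n)$, then $B_t=O(\log n)$, and (7) depends only polylogarithmically on $T$.

For the proof, set $\rho:=\nu+\epsilon$ and $\theta:=\theta^h_t(\rho)$. We may assume $\rho\le1$.

**Lemma 5.4.** *For some $k\le\mathrm{polylog}(T/\epsilon)$, the list $\mathcal L_k$ has size at most $\Pi(t,\gamma)\,\mathrm{polylog}(T/\epsilon)$ and contains a pair $(s,\mathcal H)$ with the following property. If $f$ minimizes $\mathrm{er}(s,\cdot)$ over $\mathcal H$, then $\mathrm{er}(s,f)\le\nu+\epsilon/4$ and*

$$\mu(\mathrm{DIS}_{\mathcal H,s}(f,r))\le6\theta r\qquad\text{for all }r\ge\rho.\tag{8}$$

*Proof.* If $\Pi(t,\gamma)=T$, take $(t,\mathbb H)\in\mathcal L_1$. The distance from $f$ to $h$ is at most $2\nu$, so the left side of (8) is at most $\mu(\mathrm{DIS}_{\mathbb H,t}(h,3r))\le3\theta r$.

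Otherwise, $\gamma>1/T$ and $B_t<T^2$. Choose the quadruple with

$$\gamma'\in(\gamma/6,\gamma/3],\quad\eta\in(\epsilon/8,\epsilon/4],\quad\bar\nu\in[\rho,2\rho),\quad2^e\in[1+B_t,2+2B_t).$$

Its entries are $O(\log(T/\epsilon))$, which bounds $k$. Theorem 5.1 bounds $|\mathcal L_k|$. We have $t\le\tau$, so let $s$ and $\mathcal H$ be the space and class chosen for the group of $t$. Write $u_i:=\mathbf X_i^{(t)}/r_t$ and $v_i:=\mathbf X_i^{(s)}/r_s$. Then $\|u_i-v_i\|\le\gamma'$ for $i\in Q$.

Define $h'(x):=h(r_tx/r_s)$. Suppose $i\in Q$ is not counted in $\mathrm{er}_\gamma(t,h)$. As $r_t\le R_t$, the function $x\mapsto h(r_tx)$ equals $\mathbf Y_i$ on the ball of radius $3\gamma'$ around $u_i$. This ball contains the ball of radius $2\gamma'$ around $v_i$. Hence, $h'$ is correct and $2\gamma'r_s$-stable at $\mathbf X^{(s)}_i$. It follows that $h'\in\mathcal H$ and $\mathrm{er}(s,f)\le\mathrm{er}(s,h')\le\nu+\eta$.

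To prove (8), take $g\in\mathcal H$ within distance $r$ of $f$ in space $s$, and take $i\in Q$. By invariance, $\mathbb H$ contains

$$g_i(x):=g\big(r_s(x/r_t+v_i-u_i)\big).$$

This hypothesis satisfies $g_i(\mathbf X_i^{(t)})=g(\mathbf X_i^{(s)})$. Moreover, for every $j\in Q$, the point $u_j+v_i-u_i$ is within $2\gamma'$ of $v_j$. So $g_i(\mathbf X_j^{(t)})=g(\mathbf X_j^{(s)})$ whenever $g$ is $2\gamma'r_s$-stable at $\mathbf X_j^{(s)}$. Consequently,

$$\mathrm{er}(t,g_i)\le\mathrm{er}(s,g)+\bar\nu+\eta\le r+\nu+2\eta+\bar\nu.$$

The distance from $g_i$ to $h$ in space $t$ is thus at most $r+2\nu+2\eta+\bar\nu\le5r$.

If two such hypotheses $g,g'$ disagree on $i\in Q$ in space $s$, then $g_i,g_i'$ disagree on $i$ in space $t$. Therefore,

$$\mathrm{DIS}_{\mathcal H,s}(f,r)\cap Q\subseteq\mathrm{DIS}_{\mathbb H,t}(h,5r),$$

and the left side of (8) is at most $5\theta r+\eta\le6\theta r$. □

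*Proof of Theorem 5.3.* Take $k,s,\mathcal H,f$ from Lemma 5.4. Set $\nu':=\mathrm{er}(s,f)$ and $\rho':=\nu'+\epsilon/4\le\rho$. Since disagreement regions grow with the radius, (8) gives $\theta^f_{\mathcal H,s}(\rho')\le6\theta\rho/\rho'$. Thus,

$$\theta^f_{\mathcal H,s}(\rho')\cdot(1+4\nu'/\epsilon)^2\le96\,\theta\rho^2/\epsilon^2.$$

Under (7), $L_k$ is large enough to apply Lemma 3.1 with accuracy $\epsilon/4$ and to ensure $\beta_k\le\epsilon/(16\rho)$. With probability at least $1-\delta/2$, the hypothesis $g$ computed for $(s,\mathcal H)$ has error $E_1\le\nu+\epsilon/2$.

In each comparison, the expected score equals the champion's error minus the challenger's error, divided by $\mu(W)$. By Hoeffding's inequality, a comparison in list $k'$ deviates from this value by more than $\beta_{k'}$ with probability at most $\delta/(4k'^2T)$. Each list has at most $T$ pairs, so with probability at least $1-\delta/2$ no such deviation occurs. The champion's error then never increases.

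Suppose both events hold. If $(s,g)$ becomes the champion, we are done. Otherwise, the champion at that moment has an error $E_0$ with $E_0-E_1\le2\beta_k\mu(W)\le2\beta_k(E_0+E_1)$. This gives $E_0\le(1+8\beta_k)E_1\le\nu+\epsilon$. □

## 6. Hardness of Depth Selection

From now on, $\mathbb H$ is the class of all halfspaces in $\mathbb R^d$. We say that a family of inputs *requires $L_0$ labels at accuracy $\epsilon$* if the following holds. Whenever an algorithm, on every input of the family and with probability at least $3/4$, makes at most $L$ requests and achieves error at most $\nu^*+\epsilon$, we have $L\ge L_0$. This covers both budget and verifiable algorithms.

**Needle Families.** All our constructions have the same form. We fix $G$ and $\mathbf X$ and divide $V$ into *blocks* of equal mass $2\epsilon$, such that the vertices of a block coincide in every space. Some $M\ge2$ blocks are *needles*. Each needle has a *witness*, which is a pair $(t,h)$ that assigns $1$ to exactly that block. The family has one input per needle, in which that needle is labeled $1$ and all other vertices are labeled $-1$. Thus $\nu^*=0$.

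For a space $t$, let $Z_t(r)$ be the set of vertices that lie in some halfspace containing mass at most $3r$.

**Lemma 6.1.** *A needle family has the following properties.*

1. *It requires $M/4$ labels at accuracy $\epsilon$.*
2. *For a witness $(t,h)$ and $r>\epsilon$, we have $\mathrm{DIS}_{\mathbb H,t}(h,r)\subseteq Z_t(r)$.*
3. *The vertices of $Z_t(r)$ on any one line have mass at most $6r$.*

*Proof.* Errors are multiples of $2\epsilon$, so a successful output labels every vertex correctly. Fix the algorithm's random bits and answer up to $L$ requests with $-1$. This run touches at most $L$ needles. It is also the run on the input of every untouched needle, and it succeeds on at most one of those inputs. Hence $(L+1)/M\ge3/4$, which implies $L\ge M/4$.

A halfspace within distance $r$ of $h$ contains mass at most $2\epsilon+r\le3r$, proving the second claim. For the third, a halfspace meets a line in a ray, the whole line, or the empty set. Rays with the same direction are nested, so each of the two directions contributes mass at most $3r$. □

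### 6.1. Tightness of Theorem 5.3

**Theorem 6.2.** *There is an absolute constant $c>0$ with the following property. Let $T\ge5$ and $p\ge1$ be integers, let $B\ge9$, and let $0<\gamma\le c\,p^{-3/2}$. There are a dimension $d=O(p+\log T)$, a value $\epsilon=\Omega(1/(T2^pd))$, and a family of inputs on $\mathrm{poly}(T2^p)\cdot e^{O(B/T)}$ vertices such that:*

- *every input has a pair $(t,h)$ with $\mathrm{er}_\gamma(t,h)=0$, $B_t\le B$, and $\theta_t^h(\epsilon)=O(2^p+\log T)$;*
- *at accuracy $\epsilon$, the number of labels the family requires is*
$$\Omega\Big(2^p\cdot\min\Big\{T,\ \frac{\sqrt B}{\gamma\,p\sqrt{p+\log T}}\Big\}\Big).$$

On these inputs, (7) with $\delta=1/4$ is at most $2^p\min\{T,\sqrt B/\gamma\}\,\mathrm{polylog}(T2^p)$. The two bounds therefore match up to polylogarithmic factors.

The proof occupies the rest of this subsection. The graph consists of $m\approx\sqrt B$ *phases*. They decay at different rates, so that each dominates the feature space for a while. While a phase dominates, a slowly deforming polytope of heavy *guards* uncovers $K\approx1/\gamma$ sets of $2^p$ needles, one set at a time. The guards keep the other needles from inflating the disagreement coefficient.

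**A Deforming Polytope.** Fix an integer $K\ge1$, and set

$$\xi:=\frac1{210Kp},\qquad k:=\lceil\log_2(1/\xi)\rceil,\qquad d:=1+k+p.$$

Let $\mathbf e_0,\dots,\mathbf e_{k+p}$ be the standard basis of $\mathbb R^d$, and let $\mathbf a:=\sum_{i=1}^k2^{-i}\mathbf e_i$. For $s\in\mathbb R$, let $\mathcal K_s$ be the convex hull of the $d+1$ vectors

$$\mathbf e_1,\ \dots,\ \mathbf e_{k+p},\qquad e^{-s}(\mathbf e_0+\mathbf a),\qquad e^{s}(\mathbf e_0-\mathbf a)$$

and their negatives.

For $u\in[K]$, set $s_u:=u/(4K)$. Choose $c^u\in\{-1,1\}^k$ such that $\sigma_u:=\sum_i2^{-i}c^u_i$ is within $\xi$ of $\sinh s_u$. This is possible because such sums range over all odd multiples of $2^{-k}$ in $(-1,1)$. Put $H_u:=2-2^{-k}+\cosh s_u\in[2.9,3.1]$. For $b\in\{-1,1\}^p$, define

$$P_{u,b}:=\frac{\mathbf e_0+\sum_{i=1}^k2^{-i}c_i^u\mathbf e_i+\frac1p\sum_{i=1}^pb_i\mathbf e_{k+i}}{H_u-20\xi},\qquad w_{u,b}:=(\cosh s_u-\xi,\ c^u,\ b)\in\mathbb R^d.$$

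**Proposition 6.3.** *For all $u$ and $b$:*

1. *$P_{u,b}\in(1-\xi)\mathcal K_s$ whenever $|s-s_u|\ge1/(4K)$;*
2. *$|\langle w_{u,b},x\rangle|\le1$ for all $x\in\mathcal K_{s_u}$ and for all $x=P_{u,b'}$ with $b'\ne b$;*
3. *$1+6\xi\le\langle w_{u,b},P_{u,b}\rangle\le2$.*

*Proof.* See Appendix A. □

**From the Polytope to a Graph.** Fix $m\ge1$ with $4Km\le T-1$. Set $\Lambda:=\lfloor(T-1)/(4Km)\rfloor$, and measure depth by $y:=(t-1)/(4K\Lambda)$.

A *component* consists of two cliques of $N$ vertices, with self-loops, joined by an $r$-regular bipartite graph. The cliques are our blocks. If they carry the features $x$ and $-x$, one convolution multiplies both by $(N-r)/(N+r)$. As $r$ ranges over $0,\dots,N$, this factor runs from $1$ to $0$ in steps of at most $2/N$.

Let $J:=K2^p$. Each phase $j\in\{0,\dots,m-1\}$ has the following components, each with a *base vector* and a *type* $\iota$.

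- For every $(u,b)$, there is one *light* component with base vector $P_{u,b}$ and type $0$. Its first clique is the needle $(j,u,b)$.
- There are $J$ identical *guard* components for each of the base vectors $\mathbf e_1,\dots,\mathbf e_{k+p}$ (type $0$), $\mathbf e_0+\mathbf a$ (type $-1$), and $\mathbf e_0-\mathbf a$ (type $1$).

This gives $M=mK2^p$ needles and $\epsilon=1/(4mJ(d+2))$.

The first clique of a component starts at $\exp(-3j^2-\iota j)$ times the base vector, and the second at the negative of this point. The component's decay factor is

$$\exp\Big(-\frac{6(m-j)-\iota}{4K\Lambda}\Big),$$

rounded down to an available value. Since $4K\Lambda\ge(T-1)/(2m)$, the unrounded factor is at least $\exp(-14m^2/(T-1))$. Take $N:=\lceil2T\xi^{-1}\exp(14m^2/(T-1))\rceil$. The accumulated effect of rounding over at most $T$ steps is then a factor $\phi\in[1-\xi,1]$. In space $t$, the two cliques lie at

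$$\pm\,\phi\cdot\exp(3y^2-6my)\cdot\exp\big(-3(y-j)^2+\iota(y-j)\big)\cdot(\text{base vector}).\tag{9}$$

**The Witnesses.** Fix a needle $(j,u,b)$. Let $t:=1+\Lambda(4Kj+u)\le T$, so that $y=j+s_u$. Set $\Gamma:=\exp(3y^2-6my-3s_u^2)$ and $w:=w_{u,b}$. Let $h$ be the halfspace $\langle w,x\rangle\ge(1+2\xi)\Gamma$.

*Margin.* By (9) and Proposition 6.3, the needle has $\langle w,x\rangle\ge(1-\xi)(1+6\xi)\Gamma\ge(1+4\xi)\Gamma$, while every other block of phase $j$ has $\langle w,x\rangle\le\Gamma$.

For a phase $j'\ne j$, put $s:=y-j'$. Then $|s|\ge3/4$, which implies $3(s^2-s_u^2)\ge2|s|$. So the scalar in (9) has magnitude at most $\Gamma e^{-|s|}<\Gamma/2$. By Proposition 6.3, every base vector $x$ has $|\langle w,x\rangle|\le2$. Hence, the blocks of phase $j'$ also satisfy $\langle w,x\rangle\le\Gamma$.

All base vectors have norm at most $1.2$, so $R_t\le1.2e^{1/4}\Gamma<2\Gamma$. Also $\|w\|\le\sqrt{d+1}$. Therefore $(t,h)$ is a witness, and $\mathrm{er}_\gamma(t,h)=0$ provided that

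$$\gamma\le\xi/\sqrt{d+1}.\tag{10}$$

*Attenuation.* As $y\le m$, no component has shrunk by more than $\exp((6m+1)m)/(1-\xi)$. Thus $B_t\le9m^2$.

*Disagreement coefficient.* Fix $r>\epsilon$. All guards lie on $d+1$ lines. By Lemma 6.1, the guards in $Z_t(r)$ have mass at most $6(d+1)r$.

Consider a light block whose phase and index $(j',u')$ differ from $(j,u)$. Then $|y-j'-s_{u'}|\ge1/(4K)$. By (9) and Proposition 6.3(1), the block lies in the convex hull of the guards of phase $j'$. A halfspace containing it must contain a guard block of that phase, and hence all $J$ copies of that block. A phase has only $2J$ light blocks. So the light blocks of this kind in $Z_t(r)$ have at most twice the mass of the guards in $Z_t(r)$.

The remaining $2^{p+1}$ light blocks have mass at most $2^{p+2}r$. Altogether,

$$\theta^h_t(\epsilon)\le18(d+1)+2^{p+2}.$$

**Choosing the Parameters.** Set $m:=\min\{\lfloor\sqrt B/3\rfloor,\lfloor(T-1)/4\rfloor\}$. Let $K$ be the largest integer not exceeding $(T-1)/(4m)$ for which (10) holds. When $K=1$, we have $d=O(p)$, so this value qualifies if $c$ is small enough. In general, $d=O(p+\log T)$ and

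$$K=\Omega\Big(\min\Big\{\frac Tm,\ \frac1{\gamma p\sqrt{p+\log T}}\Big\}\Big).$$

Either $m=\Omega(T)$ or $m=\Omega(\sqrt B)$. In both cases, the bound $mK2^p/4$ from Lemma 6.1 has the order claimed. The number of vertices is $2NmJ(d+2)=\mathrm{poly}(T2^p)\,e^{O(B/T)}$. This completes the proof of Theorem 6.2.

### 6.2. Features in $\{-1,0,1\}$

The preceding construction gives the phases raw features of very different magnitudes. One might suspect that the square root is caused by this dynamic range. It is not, because the graph can produce the range by itself.

**Theorem 6.4.** *For every $T\ge25$, there are a value $\epsilon=\Omega(T^{-3/2})$ and a family of inputs with $d=1$, raw features in $\{-1,0,1\}$, and a regular graph on $O(T^{7/2})$ vertices, such that:*

- *every input has a pair $(t,h)$ with $\mathrm{er}_{1/3}(t,h)=0$ and $\theta_t^h(\epsilon)\le6$;*
- *the family requires $\Omega(\sqrt T)$ labels at accuracy $\epsilon$.*

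By Theorem 5.3 and Proposition 2.1, $\sqrt T\,\mathrm{polylog}\,T$ labels suffice for all inputs with these properties. If $t$ were known, $\mathrm{polylog}\,T$ labels would suffice.

**Delay Lines.** Let $\mathbf M_{w,\ell}$ be the adjacency matrix of the path on nodes $0,\dots,\ell$, with an added loop of weight $w\ge1$ at node $0$. A signal placed at node $\ell$ needs $\ell$ steps to reach the loop. After that, it grows by about $w$ per step.

**Proposition 6.5.** *Let $z_k(x):=\mathbf M_{w,\ell}^x[k,\ell]$, where $\ell\ge1$. Then $z_0(x)\ge w^{x-\ell}$ for $x\ge\ell$, and for all $k$ and $x$,*

$$0\le z_k(x)\le2^x+(w+1/w)^x\,w^{-\ell-k}.$$

*Proof.* See Appendix B. □

*Proof of Theorem 6.4.* Set $m:=\lfloor\sqrt{(T-1)/6}\rfloor\ge2$ and $W:=24m^2$. For $j\in[m]$, define

$$w_j:=\lceil W^{1+j/m}\rceil,\qquad\ell_j:=\Big\lceil\frac{3j^2}{1+j/m}\Big\rceil,\qquad\mathbf M^{\langle j\rangle}:=\mathbf M_{w_j,\ell_j}.$$

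We first realize these matrices in an unweighted regular graph. Let $N:=2w_m+6$. For each node $k$ of each delay line $j$, create two blocks $(j,k,+)$ and $(j,k,-)$ of $N$ vertices. Join the blocks of equal sign at consecutive nodes by a $2$-regular bipartite graph.

Suppose node $k$ has $a\in\{1,2\}$ neighbors on the path and diagonal entry $\omega\in\{0,w_j\}$. Give each vertex of its two blocks $N/2-a+\omega$ neighbors in its own block, counting itself, and $N/2-a-\omega$ neighbors in the block of opposite sign. Both numbers lie in $[1,N]$ and $N$ is even, so the required regular graphs exist. Every vertex has degree $N$.

Consider features equal to $\pm f_k$ on the blocks $(j,k,\pm)$. A convolution preserves this form and replaces $f$ by $(2/N)\mathbf M^{\langle j\rangle}f$. Give the blocks $(j,\ell_j,\pm)$ the raw features $\pm1$, and all other blocks the feature $0$. The needles are the $m$ blocks $(j,0,+)$.

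Fix $j$, let $x:=6jm$, and consider space $t:=x+1\le T$. We omit the common factor $(2/N)^x$. Since $x\ge\ell_j$ and $(1+j/m)\ell_j\le3j^2+2$, the feature $z^*$ of needle $j$ satisfies

$$z^*\ge w_j^{x-\ell_j}\ge W^{x+3j^2-2}.$$

In particular, $2^x\le z^*/W$. We now bound the second term of Proposition 6.5 for all other nodes, using $(1+2/W)^x\le2$.

- On delay line $j$ with $k\ge1$, the term is at most $2w_j^{x-\ell_j-1}\le2z^*/W$.
- On delay line $i\ne j$, we have $w_i+1/w_i\le(1+2/W)W^{1+i/m}$. The term is thus at most
$$2W^{(1+i/m)x-3i^2}=2W^{x+3j^2-3(i-j)^2}\le2z^*/W.$$

Every other positive block therefore has a feature in $[0,3z^*/W]\subseteq[0,z^*/32]$. The negative blocks mirror the positive ones, so $R_t=z^*$. The threshold at $z^*/2$ is then a witness with $\mathrm{er}_{1/3}=0$.

Lemma 6.1 gives $\theta_t^h(\epsilon)\le6$ and the lower bound $m/4$. There are $O(m^3)$ blocks of size $O(m^4)$, which yields the bounds on $\epsilon$ and $n$. □

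## 7. Nonlinear Convolution

Tao et al. (2022, Appendix C) extend (1) to arbitrary deterministic convolution processes. The square-root law has no such extension. Consider the layer $\mathbf X^{(t+1)}:=\mathrm{ReLU}(\mathbf S\mathbf X^{(t)}\mathbf W)$ of Kipf & Welling (2017), with one weight matrix $\mathbf W$ shared by all layers.

**Theorem 7.1.** *For every $T\ge3$, there are a $4\times4$ matrix $\mathbf W$ and a family of inputs on a regular graph, with all weights and raw features being integers in $[-T,T]$, such that the following holds for $\epsilon=1/(2(T-1))$. Every input has a pair $(t,h)$ with $\mathrm{er}_{1/5}(t,h)=0$ and $\theta_t^h(\epsilon)\le12$, and the family requires $(T-1)/4$ labels at accuracy $\epsilon$.*

*Proof.* Take $T-1$ disjoint cliques of equal size, all of them needles. Clique $j\in\{0,\dots,T-2\}$ starts at $(1,j,0,0)$. The matrix $\mathbf S$ fixes features that are constant on cliques. Choose $\mathbf W$ so that a layer acts as

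$$(x_1,x_2,x_3,x_4)\mapsto\mathrm{ReLU}\big(x_1,\ x_2-x_1,\ T(x_1-x_2),\ x_3\big).$$

After $k$ layers, clique $j$ is at $(1,j-k,0,0)$ if $k\le j$, at $(1,0,T,0)$ if $k=j+1$, and at $(1,0,T,T)$ afterwards.

In space $t:=j+2$, the halfspace $x_3-x_4\ge T/2$ is a witness for clique $j$. Every vertex is at distance $T/\sqrt8$ from its boundary, and $R_t\le1.5T$, so $\mathrm{er}_{1/5}=0$. All vertices lie on two lines. Lemma 6.1, whose proof does not use linearity of the convolution, finishes the argument. □

## References

Balcan, M., Hanneke, S., and Vaughan, J. W. The true sample complexity of active learning. *Machine Learning*, 80(2–3):111–139, 2010.

Baranwal, A. R. The value of depth in message passing on sparse graphs: A Kesten–Stigum dichotomy. arXiv:2607.16676, 2026.

Bilu, Y. and Linial, N. Lifts, discrepancy and nearly optimal spectral gap. *Combinatorica*, 26(5):495–519, 2006.

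Dasgupta, S. Coarse sample complexity bounds for active learning. In *NIPS*, 2005.

Edelman, A. and Kostlan, E. How many zeros of a random polynomial are real? *Bulletin of the AMS*, 32(1):1–37, 1995.

Hanneke, S. A bound on the label complexity of agnostic active learning. In *ICML*, 2007.

Hanneke, S. Rates of convergence in active learning. *The Annals of Statistics*, 39(1):333–361, 2011.

Hanneke, S. Theory of disagreement-based active learning. *Foundations and Trends in Machine Learning*, 7(2–3):131–309, 2014.

Hanneke, S. Agnostic active learning is always better than passive learning. In *NeurIPS*, 2025.

John, F. Extremum problems with inequalities as subsidiary conditions. In *Studies and Essays Presented to R. Courant*, pp. 187–204, 1948.

Kipf, T. N. and Welling, M. Semi-supervised classification with graph convolutional networks. In *ICLR*, 2017.

Li, Q., Han, Z., and Wu, X. Deeper insights into graph convolutional networks for semi-supervised learning. In *AAAI*, 2018.

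Oono, K. and Suzuki, T. Graph neural networks exponentially lose expressive power for node classification. In *ICLR*, 2020.

Sachdeva, S. and Vishnoi, N. K. Faster algorithms via approximation theory. *Foundations and Trends in Theoretical Computer Science*, 9(2):125–210, 2014.

Scholkemper, M., Wu, X., Jadbabaie, A., and Schaub, M. T. Residual connections and normalization can provably prevent oversmoothing in GNNs. arXiv:2406.02997, 2024.

Tao, Y., Wu, H., and Deng, S. Cross-space active learning on graph convolutional networks. In *ICML*, 2022.

Wu, F., Souza, A., Zhang, T., Fifty, C., Yu, T., and Weinberger, K. Q. Simplifying graph convolutional networks. In *ICML*, 2019.

Wu, X., Chen, Z., Wang, W., and Jadbabaie, A. A non-asymptotic analysis of oversmoothing in graph neural networks. In *ICLR*, 2023.

Zhao, L. and Akoglu, L. PairNorm: Tackling oversmoothing in GNNs. In *ICLR*, 2020.

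## Appendix

### A. Proof of Proposition 6.3

Write $v_b:=(H_u-20\xi)P_{u,b}$ and $\Sigma:=2-2^{-k}$. Let $|\cdot|_s$ be the norm with unit ball $\mathcal K_s$. For either choice of sign,

$$v_b=(\mathbf e_0\pm\mathbf a)+\sum_{i=1}^k2^{-i}(c^u_i\mp1)\mathbf e_i+\frac1p\sum_{i=1}^pb_i\mathbf e_{k+i}.$$

The triangle inequality and $|\sigma_u-\sinh s_u|\le\xi$ give

$$|v_b|_s\le e^{\pm s}+\Sigma\mp\sigma_u\le H_u+\xi+(e^{\pm s}-e^{\pm s_u}).$$

If $s\le s_u-1/(4K)$, use the upper sign and $e^{s_u}-e^s\ge1/(4K)$. If $s\ge s_u+1/(4K)$, use the lower sign and $e^{-s_u}-e^{-s}\ge e^{-1/2}/(4K)$. Both differences are at least $1/(7K)\ge30\xi$. Hence,

$$|P_{u,b}|_s\le\frac{H_u-29\xi}{H_u-20\xi}\le1-\xi,$$

which is the first claim.

Let $w:=w_{u,b}$. We have $|\langle w,\mathbf e_i\rangle|=1$ for $i\ge1$, and

$$\langle w,\mathbf e_0\pm\mathbf a\rangle=\cosh s_u-\xi\pm\sigma_u\in[0,e^{\pm s_u}].$$

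So $|\langle w,x\rangle|\le1$ on $\mathcal K_{s_u}$. If $b'$ differs from $b$ in $j$ coordinates, then $\langle w,v_{b'}\rangle=H_u-\xi-2j/p$. For $j\ge1$, this lies in $[0,H_u-20\xi]$, completing the second claim. For $j=0$, we obtain

$$\langle w,P_{u,b}\rangle=1+\frac{19\xi}{H_u-20\xi}\in[1+6\xi,\,2],$$

which is the third claim.

### B. Proof of Proposition 6.5

Write $\mathbf M:=\mathbf M_{w,\ell}$ and $\bar w:=w+1/w$. The entry $z_k(x)$ is the total weight of the walks of length $x$ from $\ell$ to $k$. The walk that goes straight to node $0$ and then stays on the loop gives the lower bound.

For the upper bound, the vector $v_k:=w^{-k}$ satisfies $\mathbf Mv\le\bar wv$ entrywise. Hence, $\mathbf M[k,k']\,v_{k'}/(\bar wv_k)$ defines a substochastic transition matrix. Under it, a walk of length $s$ from $k$ to $0$ has probability equal to its weight times $w^k\bar w^{-s}$.

Let $F_k(s)$ be the total weight of the walks from $k$ that first reach $0$ at step $s$. Since the probabilities of disjoint events sum to at most one,

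$$\mathbf M^s[0,0]\le\bar w^s\qquad\text{and}\qquad\sum_{s\ge0}F_k(s)\,\bar w^{-s}\le w^{-k}.$$

The walks from $\ell$ to $k$ that avoid node $0$ have total weight at most $2^x$. Split every other walk at its first and last visits to $0$. By the symmetry of $\mathbf M$, these walks have total weight

$$\sum_{s_1+s+s_2=x}F_\ell(s_1)\,\mathbf M^s[0,0]\,F_k(s_2)\le\bar w^x\,w^{-\ell}\,w^{-k}.$$

Adding the two contributions proves the proposition.
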